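# Privacy-Utility Tradeoffs with Many Copies under Quantum Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuradha, Bhalerao, and Leditzky determined how well a $d$-dimensional state can be recovered from one copy released under $(\varepsilon,\delta)$-quantum local differential privacy, and showed that a depolarizing channel is optimal. We study recovery from $n$ separately privatized copies. For pure states and $\delta=o(1/n)$, we prove that the optimal infidelity and trace distance are both
$$(1+o(1))\,\frac{(d-1)(e^\varepsilon+1)}{n\,(e^\varepsilon-1)^2}.$$
We also determine them up to universal constants for all $n$, $d$, and $\varepsilon$, provided $n\delta\le 1/64$. The depolarizing mechanism is asymptotically suboptimal in every dimension $d\ge3$, and for $\varepsilon\le1$ it needs $\Omega(d)$ times more copies than necessary. For mixed states and $\delta=0$, we determine the number of copies needed up to one logarithmic factor.

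## I. Introduction

Differential privacy limits what a released message reveals about the data behind it [1]. In the local model, each party randomizes its own data, so the analyzer need not be trusted [2]. Quantum local differential privacy (QLDP) imposes the same requirement on a quantum channel, against every measurement of its output [3].

When the later use of the data is unknown, a natural utility is how well the original state can be recovered. Guan [4] showed that depolarizing noise is optimal among unital $\varepsilon$-QLDP channels. Nuradha, Bhalerao, and Leditzky [5] removed unitality and allowed $\delta>0$ and post-processing. Their main theorem states that the optimal worst-case infidelity and trace distance both equal
$$\frac{(1-\delta)(d-1)}{e^\varepsilon+d-1}.\tag{1}$$
Li, Guan, and Ying [6] proved a similar optimality result for entanglement-assisted privacy. These results concern one copy, and for $e^\varepsilon\ll d$ and small $\delta$ the error (1) is close to one. Many copies are treated in [5] only for estimating observables.

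Other work addresses classical inputs with quantum outputs [7], tomography with gentle or private measurements [8], and the privacy level at which channels break entanglement [9]. If the mechanism is fixed to be depolarizing, recovering a pure state from many copies is the problem of purity amplification. Its optimal error is known asymptotically [10], [11], and finite-sample bounds are given in [12], [13].

In this work, we optimize over both the mechanisms and the recovery channel for $n$ copies. To our knowledge, this optimum was previously known only for $n=1$.

### A. Main Contributions

**Optimal utility for pure states:** Let $J=(e^\varepsilon-1)^2/(e^\varepsilon+1)$. Theorem 8 shows that the optimal error is $\Theta\big(d/(nJ+d)\big)$ with universal constants whenever $n\delta\le1/64$. It also gives the exact leading term $(d-1)/(nJ)$ as $n\to\infty$ with $n\delta\to0$. Every protocol based on the depolarizing mechanism has a leading term larger by a factor of at least $(e^\varepsilon+d-1)/(e^\varepsilon+1)$. Mechanisms with classical outputs also lose a factor $\Omega(d)$ (Proposition 9).

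**Mixed states:** Recovering an arbitrary state to small error $\alpha$ takes $d^3/(J\alpha^2)$ copies, up to a factor $O(\ln(d/\alpha))$ (Theorem 10).

**Techniques and their origins:** We introduce two mechanisms. The first is a fermionic version of classical subset selection [14] and optimized unary encoding [15]. We decode it by adapting the Young-diagram method of purity amplification [10]–[13]. The second stores the input in coherences with a vacuum state, and it yields the exact constant.

Our pure-state lower bound rests on the right logarithmic derivative (RLD) Fisher information. Its use to limit purification is due to Marvian [16], and it determines the optimal error in related distillation problems [17], [18]. An RLD-based utility for classical inputs is optimized under QLDP in [7]. The new step here is to find its exact maximum, averaged over pure inputs, among all private quantum channels.

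## II. Notation and Preliminaries

### A. Notations

All systems are finite-dimensional, and inputs are states on $\mathbb C^d$ with $d\ge2$. We write $\psi=|\psi\rangle\langle\psi|$ for a pure state. The operator, Hilbert–Schmidt, and trace norms are $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_1$. A Hermitian operator has positive and negative parts $X=X_+-X_-$.

We use $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. These satisfy $1-F\le2T$, and $1-F\le T$ if one state is pure. The adjoint of a channel $\mathcal R$ is $\mathcal R^\dagger$. Throughout, $\varepsilon>0$ and
$$\gamma:=e^\varepsilon,\qquad \theta:=\frac{\gamma-1}{\gamma+1},\qquad J:=\frac{(\gamma-1)^2}{\gamma+1}=\theta(\gamma-1).$$

### B. Quantum Local Differential Privacy

**Definition 1** ([3]). A channel $\mathcal A$ is $(\varepsilon,\delta)$-QLDP if $\operatorname{Tr}[(\mathcal A(\rho)-\gamma\mathcal A(\sigma))_+]\le\delta$ for all states $\rho,\sigma$. It is $\varepsilon$-QLDP if this holds with $\delta=0$, that is, if $\mathcal A(\rho)\le\gamma\mathcal A(\sigma)$.

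It suffices to check orthogonal pure inputs [3].

## III. Privacy-Utility Tradeoff

### A. Local Differential Privacy Mechanisms

Let $\Lambda(\mathbb C^d)$ be the fermionic Fock space, with annihilation operators $a_1,\dots,a_d$. Put $\Gamma(X)=\sum_{j,k}X_{jk}a_j^\dagger a_k$, and let $\hat m=\Gamma(I)$ be the particle number. We also write $|X\rangle\!\rangle=\sum_{j,k}X_{jk}|j,k\rangle$.

**Definition 2** (Mechanisms). For a nonzero function $w:\{0,\dots,d\}\to[0,\infty)$, the *fermionic mechanism* is
$$\mathcal S_w(X)=Z_w^{-1}\,w(\hat m)\big(\operatorname{Tr}[X]\,I+(\gamma-1)\Gamma(X)\big),$$
where $Z_w$ normalizes the trace. We write $\mathcal S_{(m)}$ when $w$ is the indicator of $m$.

For $t>0$, the *vacuum mechanism* has output space $\mathbb C|\Omega\rangle\oplus(\mathbb C^d\otimes\mathbb C^d)$ and is given by
$$\begin{aligned}Z_t\mathcal V_t(X)={}&\operatorname{Tr}[X]\,|\Omega\rangle\langle\Omega|+t\sqrt J\,\big(|X\rangle\!\rangle\langle\Omega|+|\Omega\rangle\langle\!\langle X^\dagger|\big)\\&+t^2\big((1+\theta)\operatorname{Tr}[X]\,I\otimes I+\gamma\theta\,X\otimes I-\theta\,I\otimes X^T\big),\end{aligned}$$
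where $Z_t=1+t^2d\,(J+(1+\theta)d)$.

The channel $\mathcal S_{(1)}$ is the optimal $\varepsilon$-QLDP depolarizing mechanism of [4], [5].

**Proposition 3.** The maps $\mathcal S_w$ and $\mathcal V_t$ are unitarily covariant $\varepsilon$-QLDP channels.

See Appendix A for the proof.

### B. Optimal Privacy-Utility of QLDP Protocols

**Definition 4** (Utilities). An $n$-copy *protocol* consists of $(\varepsilon,\delta)$-QLDP channels $\mathcal A_1,\dots,\mathcal A_n$ with arbitrary output systems, and a channel $\mathcal R$ from their joint output to $\mathbb C^d$. It produces
$$\tau(\rho)=\mathcal R\big(\mathcal A_1(\rho)\otimes\cdots\otimes\mathcal A_n(\rho)\big).$$
Optimizing over protocols, with $\psi$ ranging over pure states, define
$$F_n=\sup_\tau\min_\psi F(\tau(\psi),\psi),\qquad T_n=\inf_\tau\max_\psi T(\tau(\psi),\psi).$$
Define $F_n^{\rm all}$ and $T_n^{\rm all}$ in the same way, with the worst case taken over all states.

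For $n=1$ the map $\tau$ is linear, so the worst input is pure and both versions reduce to (1). For larger $n$ they differ, and we treat the second in Section IV.

A protocol is *covariant* if $\tau(U\rho U^\dagger)=U\tau(\rho)U^\dagger$ for all unitaries $U$. Then $\tau(\psi)$ commutes with $\psi$, so its infidelity and trace distance agree and do not depend on $\psi$. We call this common value the *error* of the protocol.

**Proposition 5** (Lower bound). For any protocol, write its Haar-average infidelity on pure states as $(d-1)q$. Then
$$|1-dq|\le\sqrt{n(J+4\theta\delta)q}+2\sqrt{(\gamma-1)n\delta}+8n\delta,\tag{2}$$
$$|1-dq|\le\sqrt{n\gamma q}+\sqrt{n\delta}.\tag{3}$$

An accurate output must follow small rotations of the input, while privacy limits the response of each copy to such a rotation. Appendix B contains the proof.

**Proposition 6** (Finite-sample upper bound). For all $n,d,\varepsilon$, there is a covariant protocol using a fermionic mechanism whose error is at most $702(d-1)/(nJ)$.

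**Proposition 7** (Asymptotic upper bound). For fixed $d,\varepsilon,t$, there are covariant protocols using $\mathcal V_t$ whose error is at most $Z_t(d-1)/(nJ)+O(n^{-3/2})$.

These are proved in Appendices C and D. We have not optimized the finite-sample constants.

**Theorem 8** (Optimal utility of QLDP protocols). Let $d\ge2$, $\varepsilon>0$, and $\delta\in[0,1]$. Let $E_n$ denote either $1-F_n$ or $T_n$.

(a) For every $n\ge1$,
$$E_n\le704\,(1-\delta)^n\,\frac{d-1}{nJ+2d}.$$

(b) If $\delta=0$, then
$$E_n\ge\frac{d-1}{nJ+2d}.$$
If $n\delta\le1/64$, the same bound holds with an extra factor $1/24$.

(c) If $d$ and $\varepsilon$ are fixed and $\delta=\delta_n=o(1/n)$, then
$$\lim_{n\to\infty}nE_n=\frac{(d-1)(e^\varepsilon+1)}{(e^\varepsilon-1)^2}.$$

*Proof.* (a) First let $\delta=0$. The better of Proposition 6 and the constant output $I/d$ has error at most
$$(d-1)\min\Big\{\frac{702}{nJ},\frac2{2d}\Big\}\le\frac{704(d-1)}{nJ+2d}.$$
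For $\delta>0$, each party sends its input unchanged and flagged with probability $\delta$, and otherwise uses the $\varepsilon$-QLDP mechanism. This is $(\varepsilon,\delta)$-QLDP. Outputting a flagged copy whenever there is one multiplies the error by $(1-\delta)^n$.

(b) Both worst-case errors of a protocol are at least $(d-1)q$. For $\delta=0$, (2) gives $1-2dq\le(1-dq)^2\le nJq$, which is the first claim.

Now let $n\delta\le1/64$. We may assume $dq<1/2$, since otherwise the claim is immediate. If $\gamma\ge2$, then $\gamma\le6J$ and we use (3). If $\gamma<2$, the right side of (2) is at most $\sqrt{nJq}+3\sqrt{n\delta}+8n\delta$. In both cases $\frac12-dq\le\sqrt{6nJq}$. Squaring gives $q\ge1/(24nJ+4d)$.

(c) Proposition 7 gives $\limsup nE_n\le Z_t(d-1)/J$ for each $t>0$, and $Z_t\to1$ as $t\to0$. Conversely, suppose that $nq\to x<\infty$ along a sequence of protocols with $n\to\infty$. Then (2) gives $1\le\sqrt{Jx}$. Hence $\liminf nE_n\ge(d-1)/J$. ∎

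The condition on $\delta$ in (c) is needed. If $n\delta\to c>0$, flagging reduces the limiting upper bound by the factor $e^{-c}$.

**Privacy-Utility Tradeoffs:** Let $n^*(\alpha)$ be the least $n$ with $E_n\le\alpha$. For $0<\alpha\le1/192$ and all $d,\varepsilon,\delta$, Theorem 8 gives
$$\min\Big\{\frac{d-1}{48J\alpha},\frac1{64\delta}\Big\}\le n^*(\alpha)\le\Big\lceil\min\Big\{\frac{704(d-1)}{J\alpha},\frac{\ln(1/\alpha)}\delta\Big\}\Big\rceil .$$
For $\delta=0$ and $\varepsilon\le1$, this is $\Theta(d/(\varepsilon^2\alpha))$. The next result shows that depolarizing or measuring requires $\Omega(d^2/(\varepsilon^2\alpha))$ copies in the same regime.

**Proposition 9.** For every recovery channel, the worst-case infidelity is at least $(d-1)/(nJ'+2d)$, where

- $J'=(\gamma-1)^2/(\gamma+d-1)$ if each $\mathcal A_i$ is the depolarizing mechanism $\mathcal S_{(1)}$;
- $J'=(\gamma-1)^2/(4\gamma(d-1))$ if each $\mathcal A_i$ is an $\varepsilon$-QLDP measurement.

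See Appendix E for the proof.

## IV. Privately Recovering Mixed States

Mixed inputs require more copies, in terms of both the dimension and the accuracy.

**Theorem 10.** Let $d\ge3$, $\delta=0$, and $\alpha\in(0,1)$. Let $n^{\rm all}(\alpha)$ be the least $n$ with $1-F_n^{\rm all}\le\alpha$. If $\alpha\le d/\gamma$, then
$$n^{\rm all}(\alpha)\le\Big\lceil\frac{36\,d^3}{J\alpha^2}\Big\rceil .$$
There is a universal $c>0$ such that, if $\alpha\ln(d/\alpha)\le c\min\{1,d/\gamma\}$, then
$$n^{\rm all}(\alpha)\ge\frac{c\,d^3}{J\alpha^2\ln(d/\alpha)}.$$
Both statements also hold with $T_n^{\rm all}$ in place of $1-F_n^{\rm all}$.

A restriction on $\alpha$ is necessary, because by (1) a single copy suffices when $\alpha\ge d/\gamma$. The upper bound takes the positive part of an unbiased operator-valued estimator. The lower bound applies strong subadditivity to a Choi state of the recovery channel. See Appendix F for the proof.

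**Remark 11** (Observables chosen after privatization). Take $\mathcal S_w$ with $w(m)=\gamma^{-m}$, and let $O=\sum_jo_j|j\rangle\langle j|$ be any observable. Measure the occupation numbers $n_j$ in its eigenbasis. Their law is obtained by drawing $k$ with probability $\langle k|\rho|k\rangle$, then drawing independent bits with $\Pr[n_k=1]=1/2$ and $\Pr[n_j=1]=1/(\gamma+1)$ for $j\ne k$.

Given $k$, the estimator $\frac2\theta\sum_jo_j\big(n_j-\frac1{\gamma+1}\big)$ has mean $o_k$ and variance $4\gamma\operatorname{Tr}[O^2]/(\gamma-1)^2+o_k^2$. For $\varepsilon\le1$, median of means therefore estimates $\operatorname{Tr}[O\rho]$ to accuracy $\beta$, with failure probability $\eta$, from $O(\operatorname{Tr}[O^2]\ln(2/\eta)/(\varepsilon\beta)^2)$ copies. The private shadow bound of [5] has an extra factor of order $d^2$. Unlike classical shadows, however, these messages are quantum and are consumed by the measurement.

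## V. Conclusion and Future Work

We extended the optimal-utility theorem of [5] from one privatized copy to many. For pure states we found the exact leading constant and matching finite-sample bounds. They show that the optimality of depolarizing noise does not carry over to many copies when $d\ge3$.

Three questions remain open. We have not determined the exponential rate of decay for fixed $\delta>0$. Theorem 10 leaves a logarithmic gap. Finally, our lower bounds concern noninteractive protocols, as in [5], and do not cover adaptively chosen mechanisms.

## Appendix

### A. Proof of Proposition 3

*Fermionic mechanism.* With $W=\sum_k|k\rangle\otimes a_k$ we have $\Gamma(X)=W^\dagger(X\otimes I)W$. Since $w(\hat m)\ge0$ commutes with $\Gamma(X)$, the map $\mathcal S_w$ is completely positive. It is covariant under the natural action of $\mathrm U(d)$ on $\Lambda(\mathbb C^d)$, so the trace of its output is proportional to $\operatorname{Tr}[X]$.

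For pure $\psi$, the operator $\Gamma(\psi)$ is a projection. Hence $w(\hat m)\le Z_w\mathcal S_w(\rho)\le\gamma\,w(\hat m)$ for all states $\rho$, which gives privacy.

*Vacuum mechanism.* Let $K_k=|\Omega\rangle\langle k|+t\sqrt J\,(I\otimes|k\rangle)$. Since $\gamma\theta-J=\theta$,
$$Z_t\mathcal V_t(X)=\sum_kK_kXK_k^\dagger+t^2\Big(\theta X\otimes I+\operatorname{Tr}[X]\,I\otimes I+\theta\,I\otimes(\operatorname{Tr}[X]I-X^T)\Big).$$
The map $X\mapsto\operatorname{Tr}[X]I-X^T$ has Kraus operators $|j\rangle\langle k|-|k\rangle\langle j|$ for $j<k$. Thus $\mathcal V_t$ is completely positive. It preserves the trace by the choice of $Z_t$, and it is covariant under $1\oplus(U\otimes\bar U)$.

By covariance, privacy reduces to
$$Z_t\big(\gamma\mathcal V_t(|1\rangle\langle1|)-\mathcal V_t(|2\rangle\langle2|)\big)\ge0.$$
For either input, the diagonal entry of $Z_t\mathcal V_t$ at $|j,k\rangle$ is $t^2$ times one of $1$, $1+\theta$, $\gamma-\theta$, $\gamma$. All four numbers lie in $[1,\gamma]$. The difference is therefore diagonal and nonnegative outside the span of $|\Omega\rangle,|1,1\rangle,|2,2\rangle$. On that span it equals
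$$\begin{pmatrix}\gamma-1&t\gamma\sqrt J&-t\sqrt J\\ t\gamma\sqrt J&t^2\gamma(\gamma-1)&0\\-t\sqrt J&0&t^2(\gamma-1)\end{pmatrix}.$$
The lower block is positive definite, and its Schur complement is $\gamma-1-(\gamma+1)J/(\gamma-1)=0$. So the matrix is positive semidefinite. ∎

### B. Proof of Proposition 5

*Step 1: response to rotations.* Regard $\tau$ as a polynomial map on complex matrices, with derivative $\tau'_\rho$ at $\rho$. Its twirl $\bar\tau(X)=\int U^\dagger\tau(UXU^\dagger)U\,dU$ is covariant. Differentiating the covariance relation gives $\bar\tau'_\rho([G,\rho])=[G,\bar\tau(\rho)]$ for anti-Hermitian $G$, and hence for all $G$ by complex linearity.

Let $u,v$ be orthonormal eigenvectors of $\rho$ with eigenvalues $p_u,p_v$. By covariance they are also eigenvectors of $\bar\tau(\rho)$. Taking $G=|v\rangle\langle u|$ gives
$$(p_u-p_v)\,\mathbb E\big[\langle v|\tau'_\rho(|v\rangle\langle u|)|u\rangle\big]=\mathbb E\big[\langle u|\tau(\rho)|u\rangle-\langle v|\tau(\rho)|v\rangle\big],\tag{4}$$
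where $\mathbb E$ averages over a common Haar rotation of $(\rho,u,v)$.

Set $\sigma_i=\mathcal A_i(\rho)$, $\sigma=\bigotimes_i\sigma_i$, $B_i=\mathcal A_i(|v\rangle\langle u|)$, and $L=\mathcal R^\dagger(|u\rangle\langle v|)$. Then
$$\langle v|\tau'_\rho(|v\rangle\langle u|)|u\rangle=\sum_i\operatorname{Tr}\big[L\,(\sigma_1\otimes\cdots\otimes B_i\otimes\cdots\otimes\sigma_n)\big].\tag{5}$$
For the rest of this proof take $\rho=|u\rangle\langle u|$. Then $\mathbb E\langle v|\tau(\rho)|v\rangle=q$, and the right side of (4) is $1-dq$.

*Step 2: reduction to single copies.* Let $L_i$ be the partial expectation of $L$ in the state $\bigotimes_{k\ne i}\sigma_k$, minus $\operatorname{Tr}[\sigma L]\,I$. Since $\|L\|\le1$, we have $\|L_i\|\le2$. Since $\operatorname{Tr}B_i=0$,
$$1-dq=\mathbb E\sum_i\operatorname{Tr}[L_iB_i].\tag{6}$$
Consider the semi-inner products $\operatorname{Tr}[\sigma X^\dagger Y]$ and $\operatorname{Tr}[\sigma YX^\dagger]$. In each of them the $L_i$ are mutually orthogonal, and $L-L_i$ is orthogonal to $L_i$. Bessel's inequality and the Kadison–Schwarz inequality $L^\dagger L\le\mathcal R^\dagger(|v\rangle\langle v|)$ give
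$$\sum_i\|L_i\sigma_i^{1/2}\|_2^2\le\langle v|\tau(\rho)|v\rangle,\qquad\sum_i\|\sigma_i^{1/2}L_i\|_2^2\le1.\tag{7}$$

*Step 3: use of privacy.* Fix $i$. Put $\sigma_i'=\mathcal A_i(|v\rangle\langle v|)$ and $S=(\sigma_i+\sigma_i')/2$. Write $B_i=X_1+\mathrm iX_2$ with $X_1,X_2$ Hermitian. The four operators $S\pm X_k$ are outputs of $\mathcal A_i$ on pure states. Applying Definition 1 to the pairs $S\pm X_k$ and $S\mp X_k$ gives $\operatorname{Tr}[(\pm X_k-\theta S)_+]\le\delta/(\gamma+1)$. Define
$$P=\theta S+\sum_{k=1,2}\sum_\pm(\pm X_k-\theta S)_+ .$$
Then $-P\le X_k\le P$, so $X_k=P^{1/2}C_kP^{1/2}$ for Hermitian contractions $C_k$ on the support of $P$. With $C=C_1+\mathrm iC_2$,
$$B_i=P^{1/2}CP^{1/2},\qquad C^\dagger C+CC^\dagger\le4I,\qquad\operatorname{Tr}P\le\theta+\frac{4\delta}{\gamma+1}.\tag{8}$$

Let $b=(\gamma-1)/2$ and $j_i=b\operatorname{Tr}[PC^\dagger C]$. Exchanging $u$ and $v$ preserves their joint law, fixes $P$, and replaces $C$ by $C^\dagger$. Therefore
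$$\mathbb E\,j_i\le2b\,\mathbb E\operatorname{Tr}P\le J+4\theta\delta.\tag{9}$$

Privacy also gives $\sigma_i'\le\gamma\sigma_i+\Delta'$ with $\Delta'\ge0$ and $\operatorname{Tr}\Delta'\le\delta$. Hence $P\le b\sigma_i+\Delta$, where $\Delta\ge0$ and $\operatorname{Tr}\Delta\le\theta\delta/2+4\delta/(\gamma+1)\le2\delta$.

Douglas's lemma [19] implies that if $0\le P\le X+Y$ with $X,Y\ge0$, then $P^{1/2}=X^{1/2}G_1+Y^{1/2}G_2$ for some contractions $G_1,G_2$. Applying it to (8),
$$B_i=\sqrt b\,\sigma_i^{1/2}G_1CP^{1/2}+\Delta^{1/2}G_2C\big(\sqrt b\,G_1^\dagger\sigma_i^{1/2}+G_2^\dagger\Delta^{1/2}\big).$$
Since $\|C\|\le2$, Hölder's inequality yields
$$|\operatorname{Tr}[L_iB_i]|\le\sqrt{j_i}\,\|L_i\sigma_i^{1/2}\|_2+2\sqrt{(\gamma-1)\delta}\,\|\sigma_i^{1/2}L_i\|_2+8\delta .$$
Insert this into (6), and apply Cauchy–Schwarz with (7) and (9). This proves (2).

For (3), complete positivity of $\mathcal A_i$ gives $B_i=(\sigma_i')^{1/2}C'\sigma_i^{1/2}$ for a contraction $C'$. Douglas's lemma applied to $\sigma_i'\le\gamma\sigma_i+\Delta'$ then gives
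$$|\operatorname{Tr}[L_iB_i]|\le\sqrt\gamma\,\|L_i\sigma_i^{1/2}\|_2+\sqrt\delta\,\|\sigma_i^{1/2}L_i\|_2 .$$
Summing as before proves (3). ∎

### C. Proof of Proposition 6

We use the following standard facts [20].

- Polynomial irreducible representations $V_\lambda$ of $\mathrm U(d)$ are indexed by their highest weights $\lambda_1\ge\dots\ge\lambda_d\ge0$.
- $V_\lambda$ has a weight basis indexed by semistandard tableaux of shape $\lambda$ with entries in $\{1,\dots,d\}$. The weight counts the occurrences of each entry.
- A representation $\mu$ of $\mathrm U(d-1)$ occurs in $V_\lambda$ only if $\lambda_1\ge\mu_1\ge\lambda_2\ge\dots\ge\mu_{d-1}\ge\lambda_d$.

*Step 1: the state on each irreducible component.* The protocol will be covariant, so take $\psi=|1\rangle\langle1|$. Let $N=\sum_i\Gamma(\psi)_i$. As $\Gamma(\psi)$ is a projection,
$$\mathcal S_w(\psi)^{\otimes n}\ \propto\ w(\hat m)^{\otimes n}\,\gamma^N.\tag{10}$$
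Decompose $\Lambda(\mathbb C^d)^{\otimes n}=\bigoplus_\lambda V_\lambda\otimes M_\lambda$. The factor $w(\hat m)^{\otimes n}$ commutes with $\mathrm U(d)$ and so acts on the spaces $M_\lambda$, while $N$ acts on the spaces $V_\lambda$. Measuring $\lambda$ and discarding $M_\lambda$ thus leaves the state proportional to $\gamma^N$ on $V_\lambda$. We claim that
$$N\le\lambda_1,\qquad\mathbb E[\lambda_1-N\mid\lambda]\le\kappa:=\frac{d-1}{\gamma-1}.\tag{11}$$
This is a conditional analogue of a first-row estimate in [21].

In a tableau, $N$ counts the 1s, which all lie in the first row. So $\lambda_1-N=\sum_{j\ge2}m_j$, where $m_j$ counts the entries $j$ in that row. Condition on the other rows and on all $m_k$ with $k\ne1,j$. Replacing a $j$ by a 1 and sorting the first row preserves semistandardness. The possible values of $m_j$ therefore form an interval starting at 0, with weights proportional to $\gamma^{-m_j}$. This truncated geometric law has mean at most $1/(\gamma-1)$, which proves (11).

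*Step 2: the recovery channel.* Let $g=\lambda_1-\lambda_2$ and $\nu=(\lambda_2,\lambda_2,\lambda_3,\dots,\lambda_d)$. The product of highest weight vectors in $(\mathbb C^d)^{\otimes g}\otimes V_\nu$ is a highest weight vector of weight $\lambda$. Hence $V_\lambda$ embeds in this space by an equivariant isometry. Apply the isometry and output one of the $g$ qudits uniformly at random. If $g=0$, output $I/d$.

The isometry intertwines $N$ with $\sum_{k=1}^g\psi_k+N_\nu$, where $N_\nu\le\lambda_2$ is the corresponding weight operator on $V_\nu$. The conditional fidelity $f_\lambda$ thus satisfies $gf_\lambda\ge\mathbb E[N\mid\lambda]-\lambda_2\ge g-\kappa$. So the error is at most $\mathbb E\min\{1,\kappa/g\}$.

Let $\mu$ label the isotypic components under the group $\mathrm U(d-1)$ acting on $\psi^\perp$. The observables $\lambda,\mu,N$ commute, and their joint outcomes satisfy $g\ge N-\mu_1$.

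*Step 3: the case $\gamma\ge3(d-1)$.* Use $\mathcal S_{(1)}$. Then $\mu_1\le n-N$, and $N\sim\mathrm{Bin}(n,p)$ with $p=\gamma/(\gamma+d-1)\ge3/4$ and $1-p\le\kappa$. Chebyshev's inequality gives $\Pr[N<5n/8]\le64\kappa/n$. Outside this event, $g\ge n/4$. The error is at most $68\kappa/n\le68(d-1)/(nJ)$.

*Step 4: the case $\gamma<3(d-1)$.* Use $w(m)=\gamma^{-m}$. The state (10) is then a product over modes, so $N\sim\mathrm{Bin}(n,1/2)$ is independent of $\mu$.

To control $\mu_1$, replace $\gamma^N$ in (10) by $((\gamma+1)/2)^N$ and keep $w$ fixed. The law of $\mu$ is unchanged, and $N$ becomes a variable $N'\sim\mathrm{Bin}\big(n,\frac{\gamma+1}{3\gamma+1}\big)$ independent of $\mu$. Applying (11) to this modified state and using $\mu_1\le\lambda_1$ gives
$$\mathbb E(\mu_1-N')_+\le2\kappa .$$

Now realize $N,N',\mu$ as independent random variables. We have $\operatorname{Var}(N-N')\le n/2$ and
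$$a:=\mathbb E[N-N']=\frac{n(\gamma-1)}{2(3\gamma+1)}\ge\frac{n\theta}6.$$
Moreover, $N-\mu_1\ge a/3$ unless $\mu_1-N'>a/3$ or $N-N'<2a/3$. By Markov's and Chebyshev's inequalities, the error is at most
$$\frac{3\kappa}a+\frac{6\kappa}a+\frac{9n}{2a^2}\le\frac{54(d-1)+162(\gamma+1)}{nJ}\le\frac{702(d-1)}{nJ},$$
where the last step uses $\gamma+1\le4(d-1)$. ∎

### D. Proof of Proposition 7

Let $A=\mathbb C^d$ be the recovered system. On $A$ and one privatized copy $B$, define
$$H=\frac{Z_t}{t\sqrt J}\sum_{j,k}|j\rangle\langle k|\otimes|\Omega\rangle\langle j,k| .$$
By Definition 2, $\operatorname{Tr}_B[H(I\otimes\mathcal V_t(\rho))]=\rho$. Let $H_i$ be this operator on $A$ and the $i$-th copy, and put
$$\hat H=\frac1n\sum_iH_i,\qquad K=\hat H^2,\qquad G=\operatorname{Tr}_A[K^\dagger K],\qquad h(x)=\min\{2,x^{-1/2}\}.$$
Since $xh(x)^2\le1$, the following map is a channel:
$$\mathcal R(X)=\operatorname{Tr}_{B^n}\big[K\,(I\otimes h(G)Xh(G))\,K^\dagger\big]+\operatorname{Tr}\big[(I-Gh(G)^2)X\big]\,\frac Id .$$
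The protocol is covariant, because $H$ commutes with $U\otimes(1\oplus(U\otimes\bar U))$.

Take $\psi=|1\rangle\langle1|$ and $\sigma=\mathcal V_t(\psi)^{\otimes n}$, and write $\hat H=\psi\otimes I+W$. Each entry $W_{jk}$ is an average of $n$ bounded, centered, single-copy operators. A product of $\ell$ entries or their adjoints has expectation $O(n^{-\ell/2})$ in $\sigma$, since every term in which some copy occurs exactly once vanishes. Implied constants may depend on $d,\varepsilon,t$.

The operator $G-I$ is a fixed polynomial in these entries and their adjoints, with no constant term. Hence $\operatorname{Tr}[\sigma(G-I)^4]=O(n^{-2})$. As $1-xh(x)^2\le4(x-1)^4$ for $x\ge0$, the second term of $\mathcal R$ contributes $O(n^{-2})$ to the error.

Let $Q=(I-\psi)\otimes I$ and $\|X\|_\sigma=\|X(I\otimes\sigma^{1/2})\|_2$. The first term of $\mathcal R$ contributes $\|QKh(G)\|_\sigma^2$. We have
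$$QK=QW(\psi\otimes I)+QW^2,\qquad h(x)=1-\tfrac12(x-1)+O\big((x-1)^2\big),$$
where the second estimate is uniform over $x\ge0$. The moment bound shows that $\|QW^2\|_\sigma$, $\|QK(G-I)\|_\sigma$, and $\|(G-I)^2\|_\sigma$ are all $O(1/n)$. Also $\|K\|\le\|H\|^2$. Therefore
$$\|QKh(G)\|_\sigma\le\|QW(\psi\otimes I)\|_\sigma+O(1/n).$$
Finally, $\langle j,1|\mathcal V_t(\psi)|j,1\rangle=t^2/Z_t$ for $j\ne1$, so
$$\|QW(\psi\otimes I)\|_\sigma^2=\sum_{j\ne1}\operatorname{Tr}[\sigma W_{j1}^\dagger W_{j1}]=\frac{d-1}n\cdot\frac{Z_t^2}{t^2J}\cdot\frac{t^2}{Z_t}=\frac{Z_t(d-1)}{nJ}.$$
This proves the claim. ∎

### E. Proof of Proposition 9

We use the notation of Appendix B. Since $\delta=0$, all outputs of $\mathcal A_i$ have the same support, and we take inverses there. Cauchy–Schwarz gives
$$|\operatorname{Tr}[L_iB_i]|\le\|L_i\sigma_i^{1/2}\|_2\,\operatorname{Tr}[B_i^\dagger\sigma_i^{-1}B_i]^{1/2}.$$
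The last trace is the RLD Fisher information. If its mean is at most $J'$ for each $i$, then (6) and (7) give $(1-dq)^2\le nJ'q$, and so $q\ge1/(nJ'+2d)$.

For $\mathcal S_{(1)}$ we have $B_i=\frac{\gamma-1}{\gamma+d-1}|v\rangle\langle u|$, and the trace equals $(\gamma-1)^2/(\gamma+d-1)$.

For a measurement $\{M_y\}$, let $p_y=\langle u|M_y|u\rangle$. Averaging the trace over $v\perp u$ gives
$$\frac1{d-1}\sum_y\frac{\langle u|M_y^2|u\rangle-p_y^2}{p_y}.$$
By privacy, the spectrum of $M_y$ lies in an interval $[x,\gamma x]$. The numerator is thus at most $(\gamma x-p_y)(p_y-x)\le p_y^2(\gamma-1)^2/(4\gamma)$. Summing over $y$ gives the stated $J'$. ∎

### F. Proof of Theorem 10

Since $1-F\le2T$, it suffices to achieve trace distance $\alpha/2$ and to prove the lower bound for infidelity.

**Upper bound.** Use $\mathcal S_{(m)}$ with $m=\lceil d/(\gamma+1)\rceil$, and let $z=d+(\gamma-1)m$. On a pure input, the input mode is occupied with probability $\gamma m/z$. By covariance and linearity,
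$$\operatorname{Tr}[\mathcal S_{(m)}(\rho)\,a_j^\dagger a_k]=p\,\delta_{jk}+s\,\rho_{kj},\qquad p=\frac{m(z-\gamma)}{(d-1)z},\quad s=\frac{m(\gamma-1)(d-m)}{(d-1)z},$$
and $dp+s=m$. Our choice of $m$ gives $z\le2\gamma m$, $d-m\ge(d-1)/2$, and $z-\gamma\le3(d-1)$. Hence
$$s\ge\frac{\gamma-1}{4\gamma},\qquad\frac ps\le\frac6{\gamma-1},\qquad\frac p{s^2}\le\frac{24}J .$$

Let $\sigma=\mathcal S_{(m)}(\rho)^{\otimes n}$, and define on $A\otimes B^n$
$$Y=\sum_{i=1}^n\sum_{j,k}|j\rangle\langle k|\otimes(a_j^\dagger a_k)_i,\qquad\hat Y=\frac{Y-npI}{ns}.$$
Then $\operatorname{Tr}_A\hat Y=I$ and $\operatorname{Tr}_{B^n}[\hat Y(I\otimes\sigma)]=\rho^T$.

If $\pi$ is the representation of $\mathrm U(d)$ on $B^n$, then $Y$ commutes with $\bar U\otimes\pi(U)$. So $G=\operatorname{Tr}_A[\hat Y_-]$ commutes with $\pi$. It therefore commutes with the generators of $\pi$, which are the entries of $Y$. It follows that $M=\hat Y_+(I+G)^{-1}$ is positive semidefinite with $\operatorname{Tr}_AM=I$. Thus
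$$\mathcal R(X)=\big(\operatorname{Tr}_{B^n}[M(I\otimes X)]\big)^T$$
is a channel, and the protocol is covariant.

The operator $M-\hat Y=\hat Y_--\hat Y_+G(I+G)^{-1}$ is a difference of two positive semidefinite operators, each with partial trace $G$ over $A$. Hence $T(\tau(\rho),\rho)\le\operatorname{Tr}[\sigma G]$.

By covariance take $\rho$ diagonal, and put $x=ns\rho_{jj}$. In the state $|j\rangle\langle j|\otimes\sigma$, the observable $Y-np$ has mean $x$. Its variance is at most $d(np+x)$, because $a_j^\dagger a_ka_k^\dagger a_j\le a_j^\dagger a_j$ for each $k$. By Cauchy–Schwarz, its negative part has mean at most
$$\tfrac12\Big(\sqrt{x^2+dx+dnp}-x\Big)\le\tfrac12\sqrt{dnp}+\tfrac d4 .$$
Summing over $j$ and dividing by $ns$ gives
$$T(\tau(\rho),\rho)\le\sqrt{\frac{6d^3}{nJ}}+\frac{\gamma d^2}{nJ}.$$
For $n\ge36d^3/(J\alpha^2)$ and $\alpha\le d/\gamma$, this is at most $\alpha/\sqrt6+\alpha/36<\alpha/2$.

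**Lower bound.** Suppose a protocol has infidelity at most $\alpha$ on every state.

*Step 1: a state with large response.* Let $\beta=100\alpha$, which is at most $1/2$ for small $c$, and let $r=\lfloor(d-1)/2\rfloor\ge d/4$. Choose orthonormal vectors $e,u_1,\dots,u_r,v_1,\dots,v_r$. Let $\Pi_u$ and $\Pi_v$ project onto the spans of the $u_j$ and the $v_k$, and set
$$\rho=(1-\beta)|e\rangle\langle e|+\frac\beta r\,\Pi_u .$$
Monotonicity of fidelity under the measurement $\{\Pi_u,\Pi_v,I-\Pi_u-\Pi_v\}$ gives
$$\Big(\sqrt{\operatorname{Tr}[\Pi_u\tau(\rho)]}-\sqrt\beta\Big)^2+\operatorname{Tr}[\Pi_v\tau(\rho)]\le2\alpha .$$
For every choice of the vectors, we therefore have
$$\operatorname{Tr}[(\Pi_u-\Pi_v)\tau(\rho)]\ge\beta/2,\qquad\zeta:=\operatorname{Tr}[(\Pi_u+\Pi_v)\tau(\rho)]\in[\beta/2,2\beta].$$
Sum (4) over all pairs $(u_j,v_k)$. For some choice of the vectors, which we now fix,
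$$\operatorname{Re}\sum_{j,k}\langle v_k|\tau'_\rho(|v_k\rangle\langle u_j|)|u_j\rangle\ge r^2/2.\tag{12}$$

Restrict each output system to the common support of its outputs. Put $\sigma_i=\mathcal A_i(\rho)$, $\sigma=\bigotimes_i\sigma_i$, and $\Phi_i(X)=\sigma_i^{-1/2}\mathcal A_i(X)\sigma_i^{-1/2}$. With $a,b$ ranging over the $2r$ vectors $u_j,v_k$, define
$$\omega=\frac1\zeta\sum_{a,b}|a\rangle\langle b|\otimes\sigma^{1/2}\mathcal R^\dagger(|a\rangle\langle b|)\sigma^{1/2},\qquad H_i=\sum_{j,k}|v_k\rangle\langle u_j|\otimes\Phi_i(|v_k\rangle\langle u_j|)+\text{h.c.}$$
Then $\omega$ is a state on $A\otimes B^n$ with $\omega_{B^n}\le\sigma/\zeta$. By (5) and (12),
$$\sum_i\operatorname{Tr}[\omega H_i]\ge\frac{r^2}\zeta\ge\frac{r^2}{200\alpha}.\tag{13}$$

*Step 2: bounds on $H_i$.* For any orthonormal $u,v$, (8) with $\delta=0$ gives $\mathcal A_i(|v\rangle\langle u|)=\theta S^{1/2}CS^{1/2}$ with $\|C\|\le2$. Here $S$ is an output state, so $S\le\gamma\sigma_i$. Thus $X=\Phi_i(|v\rangle\langle u|)$ satisfies
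$$\|X\|\le2\gamma,\qquad\operatorname{Tr}[\sigma_iX^\dagger X]\le4\theta^2\gamma\le4J .$$
The first inequality gives $\|H_i\|\le2r\gamma$.

The operator $H_i^2$ is block diagonal with respect to $\Pi_u$ and $\Pi_v$. For a unit vector $x=\sum_jc_ju_j$, put $\tilde x=\sum_j\bar c_ju_j$. Then $\langle x|H_i^2|x\rangle=\sum_kX_k^\dagger X_k$ with $X_k=\Phi_i(|v_k\rangle\langle\tilde x|)$, and the other block has the same form. Consequently,
$$\operatorname{Tr}[(\omega_A\otimes\sigma_i)H_i^2]\le4rJ.$$
Also $\operatorname{Tr}[(\omega_A\otimes\sigma_i)H_i]=0$, since $\mathcal A_i$ preserves the trace.

*Step 3: an entropy bound.* Let $\omega_i$ be the marginal of $\omega$ on $A$ and the $i$-th copy. Let $D_i=D(\omega_i\|\omega_A\otimes\sigma_i)$, where $D$ is the quantum relative entropy. Strong subadditivity gives the first inequality in
$$\sum_iD_i\le D(\omega\|\omega_A\otimes\sigma)=I(A{:}B^n)_\omega+D(\omega_{B^n}\|\sigma)\le2\ln d+\ln\frac1\zeta\le\ell:=2\ln\frac d\alpha .$$
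By Uhlmann's theorem, $\omega_i$ and $\omega_A\otimes\sigma_i$ have purifications $\xi$ and $\xi_0$ with $\|\xi-\xi_0\|^2=2(1-\sqrt F)\le-\ln F\le D_i$, where $F$ is their fidelity. Using Step 2,
$$\operatorname{Tr}[\omega H_i]=2\operatorname{Re}\langle\xi-\xi_0|H_i|\xi_0\rangle+\langle\xi-\xi_0|H_i|\xi-\xi_0\rangle\le4\sqrt{rJD_i}+2r\gamma D_i .$$
Summing over $i$ and comparing with (13),
$$\frac{r^2}{200\alpha}\le4\sqrt{nrJ\ell}+2r\gamma\ell .$$
For $c\le1/6400$, the hypothesis on $\alpha$ makes the last term at most half of the left side. Hence $n\ge r^3/(1600^2J\alpha^2\ell)$. Since $r\ge d/4$, this is the claimed bound after decreasing $c$. ∎
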